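# When Does Self-Tuned Hard Thresholding Terminate? A Classification and Its Statistical Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the corruption ratio is unknown, robust regression can alternate between least squares and hard thresholding, with the number of retained samples read from the current residuals. This article asks which rules for that number make the alternation terminate, and what termination costs. We prove that a scale-free semialgebraic rule terminates on almost all data if and only if it minimizes a weighted trimmed sum of squares almost everywhere. Every other such rule enters a cycle with positive probability, even on clean Gaussian data. We then determine how large corruptions must be for a terminating rule to identify them. With $n$ Gaussian samples, noise level $\sigma$, and an oblivious corruption ratio of at most $\gamma$, the critical magnitude is $\sigma n^{\ln(1/(1-\gamma))+o(1)}$. Order $\sigma\sqrt{\ln n}$ suffices if the ratio is known, if $\sigma$ is known, or if cycles are permitted. We also find the exact exponent for adaptive adversaries and for approximate identification.

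**Additional Key Words and Phrases:** Robust regression, hard thresholding, unknown corruption ratio, cycling, masking

## 1 INTRODUCTION

Robust least-squares regression starts from covariates $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ and responses $y=X^T\beta^*+u+\varepsilon$, where $u$ is a sparse corruption and $\varepsilon$ is dense noise. It has two targets: the coefficients $\beta^*$ and the uncorrupted set $S_*$. Hard thresholding pursues both by repeatedly refitting the samples with the smallest residuals [2, 3].

Zhang et al. [1] let the residuals decide how many samples to keep. They propose two such rules, RHCT and RACT, and describe the iteration as running until the retained set stops changing. However, the usual reason for termination is that a trimmed sum of squares decreases, and sums with different numbers of terms cannot be compared. Their analysis concerns the distance to $\beta^*$, which under dense noise does not decide whether the set stabilizes.

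This leaves three questions. (1) *Termination.* Which rules always reach a fixed set? (2) *Recovery.* How well can those rules estimate $\beta^*$ and $S_*$? (3) *Existing rules.* Are RHCT and RACT among them? Our contributions answer these in order.

- *Classifying the terminating rules.* Among scale-free semialgebraic rules, they are exactly those that choose the size $\tau$ to minimize $w_\tau F_\tau$, up to null sets. Here $F_\tau$ is the sum of the $\tau$ smallest squared residuals and the weights are fixed (Theorem 5.4).
- *Determining the price of termination.* Geometric convergence of the coefficients is preserved (Proposition 5.5). Identifying $S_*$ requires polynomially large corruptions, and we give matching bounds on the exponent (Theorem 5.6). At 40% corruption, magnitude $\sigma\sqrt n$ is not enough for exact identification.
- *Exhibiting cycles.* RHCT and RACT both cycle on six samples (Section 6). On Gaussian data, an adversary with any fixed positive corruption ratio makes RACT cycle with probability tending to one (Theorem A.1).

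Section 2 discusses earlier work, Section 3 defines the problem, and Section 4 describes the weighted rules. Section 5 contains the main proofs, Section 6 the example, and Section 7 the conclusion.

## 2 RELATED WORK

### 2.1 Robust Regression Models

For a fixed size, descent of the trimmed sum underlies the concentration steps of Rousseeuw and Van Driessen [3]. Bhatia et al. [2] prove geometric recovery under subset convexity and smoothness conditions. Jain et al. [6] remove knowledge of the corruption level from a broad class of estimators, and Diakonikolas et al. [7] obtain optimal rates under adaptive response contamination. These results concern estimation error and do not characterize terminating iterations.

The closest work comes from point-set registration. Chetverikov et al. [4] divide the trimmed error by a power of the retained fraction. Phillips et al. [5] optimize that fraction inside the loop and prove termination. They also remark that other heuristics may loop forever. The weighted rules and their descent argument are therefore theirs, up to the choice of weights. To our knowledge, the converse and the identification exponents are new.

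Our passage from local conditions to a global potential follows an idea from mechanism design, where monotone allocation rules are shown to optimize a potential [11–13]. Here the local conditions must first be derived from least-squares cycles. We give the global argument directly.

### 2.2 Outlier Detection

Johansen and Nielsen [8] give an asymptotic theory for iterated outlier deletion. Hennig [9] proves convergence of a rejection scheme whose scale is estimated from the previously retained set. That scheme has memory, so it lies outside the formulation of [1] studied here. Davies and Gather [10] compare outlier identifiers through masking and the size of the outliers they can miss. Theorem 5.6 determines such a size for the entire class of terminating rules.

## 3 PROBLEM FORMULATION

Let $h=\lceil n/2\rceil$ and assume $1\le p<h$. Table 1 lists the notation.

**Table 1. Notation**

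| Symbol | Meaning |
|---|---|
| $r_{(1)}\le\dots\le r_{(n)}$ | sorted magnitudes of $r\in\mathbb R^n$ |
| $F_\tau(r)$ | $r_{(1)}^2+\dots+r_{(\tau)}^2$ |
| $\mathcal H_\tau(r)$ | indices of the $\tau$ smallest magnitudes, ties broken by index |
| $\beta_S$, $r^S$ | least-squares fit on $S$, and $y-X^T\beta_S\in\mathbb R^n$ |
| $S_*$, $m$ | $\{i:u_i=0\}$ and its size |
| $H$, $Q$ | distribution and quantile functions of $\lvert N(0,1)\rvert$ |
| $V(t)$ | $\int_0^tQ(s)^2\,ds$ |

**Definition 3.1 (Size Rule).** A *size rule* is a map $\mathcal G:\mathbb R^n\to\{h,\dots,n\}$ that depends only on the sorted magnitudes. It is *regular* if its level sets are semialgebraic and it is *scale-free*: $\mathcal G(cr)=\mathcal G(r)$ for all $c>0$.

Any rule computed by boundedly many arithmetic operations, roots, and comparisons is semialgebraic. Being scale-free expresses that the noise level is unknown. A rule defines the iteration

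$$S_0=[n],\qquad S_{t+1}=\mathcal H_{\mathcal G(r)}(r)\quad\text{with } r=r^{S_t}.\tag{1}$$

It *terminates* if it reaches a *fixed set*, meaning $S_{t+1}=S_t$. "Almost all" refers to Lebesgue measure, or equivalently to the law of clean Gaussian data.

In [1], a size $\tau>h$ is *feasible* when

$$r_{(\tau)}\le 2\tau\, r_{(\tau_o)}/\tau_o,\tag{2}$$

where $r_{(\tau_o)}^2$ is the squared residual closest to $F_{\tau-h}/(\tau-h)$. RACT selects the largest feasible size [1, Eq. (8)] and is regular. RHCT selects the feasible size minimizing

$$\mathcal L(\tau)=\frac{(r_{(\tau)}+1)/\tau}{(r_{(n)}-r_{(\tau)})/(n-\tau)}$$

[1, Eq. (4)], and is not scale-free. We study the rules defined by these equations, with size $h$ when none is feasible. The tolerance test in the pseudocode of [1] can halt a run that has not reached a fixed set.

## 4 PROPOSED METHODOLOGY

Weights make trimmed sums of different lengths comparable.

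**Definition 4.1 (Weighted Rule).** Given a nonempty $A\subseteq\{h,\dots,n\}$ and positive weights $(w_\tau)_{\tau\in A}$, the rule $\mathcal G_w(r)$ returns the largest minimizer of $w_\tau F_\tau(r)$ over $\tau\in A$.

> **ALGORITHM 1: Weighted Thresholding**
>
> **Input:** data $(X,y)$, weights $w$, initial coefficients $\beta$ (by default $\beta_{[n]}$).
>
> 1. Set $r\leftarrow y-X^T\beta$ and compute every $F_\tau(r)$ by sorting.
> 2. Set $S\leftarrow\mathcal H_{\mathcal G_w(r)}(r)$ and $\beta\leftarrow\beta_S$.
> 3. If $S$ is unchanged, return $(\beta,S)$. Otherwise go to Line 1.

A singleton $A$ gives fixed-size thresholding, and $w_\tau=(n/\tau)^L$ gives the criterion of [4, 5]. For identification we use $A=\{h,\dots,n\}$ and

$$w_n=1,\qquad w_\tau=w_{\tau+1}\Big(1+\frac{L}{n\,\nu(\tau/n)}\Big),\tag{3}$$

with $\nu(t)=t$ against oblivious adversaries and $\nu(t)=V(t)$ against adaptive ones. The quantity $n\nu(m/n)\sigma^2$ approximates the least noise energy that the adversary can leave in $m$ clean samples.

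Keeping the Gaussian tails will require $L$ of order $\ln n$. Since $m$ is unknown, this is required at every size, and the factors in (3) multiply to a power of $n$. The next section shows that no terminating regular rule avoids this product.

## 5 THEORETICAL TERMINATION AND RECOVERY ANALYSIS

### 5.1 Classification of Terminating Rules

**Lemma 5.1.** *If $N\subset\mathbb R^n$ is null, then for almost all $(X,y)$, no $r^S$ with $|S|\ge h$ lies in $N$.*

*Proof.* Give $(X,y)$ independent standard Gaussian entries and fix $S$. The restriction of $r^S$ to $S$ is rotation invariant and its norm has a $\chi_{|S|-p}$ law, so it has a density. Given $(X,y_S)$, the remaining residuals are a translate of $y_{S^c}$. Hence $r^S$ has a density. □

**Lemma 5.2** (cf. [3, 5]). *If every $X_S$ with $|S|\ge h$ has rank $p$, Algorithm 1 terminates from every initial point.*

*Proof.* Put $\Phi(S)=w_{|S|}\|(r^S)_S\|^2$. For $t\ge1$,

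$$\Phi(S_{t+1})\le w_{|S_{t+1}|}\|(r^{S_t})_{S_{t+1}}\|^2\le\Phi(S_t).$$

The first inequality is strict unless $\beta_{S_{t+1}}=\beta_{S_t}$, in which case $S_{t+2}=S_{t+1}$. There are finitely many sets. □

For the converse, we examine the walls across which a rule changes its value. Let $\mathcal C=\{0<r_1<\dots<r_n\}$, so that $\mathcal H_\tau(r)=[\tau]$ on $\mathcal C$.

**Lemma 5.3.** *Let $\mathcal G$ be scale-free, and suppose (1) terminates for almost all data. Let $B\subset\mathcal C$ be open and let $\psi$ be smooth on $B$ with nonvanishing gradient. Suppose that $\mathcal G=a$ where $\psi>0$ and $\mathcal G=b$ where $\psi<0$, with $a<b$. Then near each zero $z$ of $\psi$, the function $\psi$ has the same sign as $\rho-\rho(z)$, where $\rho=F_b/F_a$.*

*Proof.* Write $\langle v,z\rangle_a=\sum_{i\le a}v_iz_i$ and

$$W=\{v:\langle v,z\rangle_a=\langle v,z\rangle_b=0\}.$$

Call $v\in W$ *admissible* if $v_{[a]}\ne0$ and the orthogonal projection of $z$ onto $v^\perp$ lies in $B$. Since $a\ge2$, there is a nonzero $v^0\perp z$ supported on $[a]$. It is admissible, and so is every nearby vector in $W$. Thus admissible vectors span $W$. They are also closed under negation.

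*Step 1: constructing a cycle.* Let $v$ be admissible. The two linear forms defining $W$ are independent. The implicit function theorem therefore gives vectors $v_\delta\to v$, as $\delta\downarrow0$, such that $r=z-\delta v_\delta$ and $r'=z+\delta v_\delta$ satisfy

$$\langle v_\delta,r'\rangle_a=0,\qquad\langle v_\delta,r\rangle_b=0.\tag{4}$$

We claim that, for small $\delta$, it is impossible to have

$$\psi(r)>0>\psi(r').\tag{5}$$

Suppose (5) holds. Take $y=r$ and let $v_\delta$ be the first row of $X$. Choose the other $p-1$ rows linearly independent, supported on $[a]$, and orthogonal to $r$ and $v_\delta$. This is possible because $a-2\ge p-1$, and it makes $X_{[a]}$ of rank $p$.

By (4) and the normal equations, $r^{[a]}=r'$ and $r^{[b]}=r$. Also, $r^{[n]}$ is the projection of $z$ onto $v_\delta^\perp$, which lies in $B$ for small $\delta$. For all nearby data these three residual vectors remain in $B$, and $\psi(r^{[b]})>0>\psi(r^{[a]})$. By Lemma 5.1, $\psi(r^{[n]})\neq0$ for almost all such data. Then $S_1$ is $[a]$ or $[b]$, and (1) alternates between these sets forever. This contradicts the hypothesis.

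*Step 2: the shape of the wall.* If $\nabla\psi(z)\cdot v\ne0$ for an admissible $v$, then $v$ or $-v$ yields (5). Hence

$$\nabla\psi(z)\in W^\perp=\operatorname{span}\{\nabla F_a(z),\nabla F_b(z)\}.$$

Since $\mathcal G$ is scale-free, $\nabla\psi(z)\cdot z=0$. The vectors of $W^\perp$ orthogonal to $z$ are the multiples of $\nabla\rho(z)\ne0$. The same argument applies at every zero of $\psi$, so $\rho$ is locally constant on the wall. Near $z$, the wall is therefore the level set $\{\rho=\rho(z)\}$, and the signs of $\psi$ and $\rho-\rho(z)$ are either equal or opposite.

*Step 3: its orientation.* Take $v=v^0$. By (4), along the line $z+tv_\delta$ the strictly convex quadratics $F_a$ and $F_b$ are minimized at $t=\delta$ and $t=-\delta$, respectively. Thus $\rho(r)<\rho(z)<\rho(r')$. Opposite signs would give (5). □

**Theorem 5.4.** *Let $\mathcal G$ be regular. Iteration (1) terminates for almost all $(X,y)$ if and only if $\mathcal G$ agrees almost everywhere with a weighted rule. Otherwise it enters a cycle of length two on a set of data of positive measure.*

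*Proof.* Sufficiency follows from Lemmas 5.1 and 5.2. For necessity, assume only that the data leading to a cycle of length two form a null set. This is all that the proof of Lemma 5.3 uses.

Take $F=(F_1,\dots,F_n)$ as coordinates on $\mathcal C$, and put $F_0=0$. The domain becomes the open convex cone

$$D=\{F:\ F_1>0,\quad 2F_\tau<F_{\tau-1}+F_{\tau+1}\ \text{ for }1\le\tau<n\}.$$

The defining inequalities show that $D$ is closed under coordinatewise maxima.

By semialgebraic stratification [14, Section 9.1], $D$ is a finite disjoint union of connected smooth submanifolds on each of which $\mathcal G$ is constant. The frontier of each stratum in $D$ is a union of strata of lower dimension. Let $Z$ be the union of the strata of dimension at most $n-2$, which is closed in $D$.

Near any $z\notin Z$, either $\mathcal G$ is constant almost everywhere, or one smooth wall separates two values $a$ and $b$. In the second case, Lemma 5.3 says that off the wall,

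$$\mathcal G(F)\text{ selects the smaller of }F_a/z_a\text{ and }F_b/z_b.\tag{6}$$

*Step 1: a potential.* Define a locally bounded vector field by $\omega(F)=e_a/F_a$ when $\mathcal G(F)=a$. Near each point outside $Z$, it is almost everywhere the gradient of a Lipschitz function, either $\ln F_a$ or $\min\{\ln(F_a/z_a),\ln(F_b/z_b)\}$. Hence

$$\int(\omega_i\,\partial_j\varphi-\omega_j\,\partial_i\varphi)=0\tag{7}$$

for every test function $\varphi$ supported in $D\setminus Z$.

For a general test function on $D$, the compact set $Z\cap\operatorname{supp}\varphi$ has zero $(n-1)$-dimensional Hausdorff measure. Covering it by small balls gives smooth cutoffs $\chi$, equal to one near it, with $\|\chi\|_{L^1}+\|\nabla\chi\|_{L^1}$ arbitrarily small. Applying (7) to $(1-\chi)\varphi$ and passing to the limit proves (7) for $\varphi$.

Since $D$ is convex, the Poincaré lemma gives a locally Lipschitz $U$ with $\nabla U=\omega$ almost everywhere. From $\omega\ge0$ and $F\cdot\omega=1$, it follows that $U$ is nondecreasing in the coordinatewise order and that $U(cF)=U(F)+\ln c$. On an open stratum $P$ with value $a$, we have $U=\ln(w_PF_a)$ for some constant $w_P>0$.

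*Step 2: a global inequality.* We show that

$$U(F)\le\ln(w_PF_a)\qquad\text{for every }F\in D.\tag{8}$$

Fix $E\in P$ and rescale $F$ so that $F_a=E_a$. Let $J=\max(E,F)\in D$. There are points $J'\in D$ arbitrarily close to $J$ such that

- $J'_b/J'_a>E_b/E_a$ for every $b\ne a$, and
- the segment from $E$ to $J'$ avoids $Z$.

Indeed, lowering $J_a$ slightly gives the first condition, which is open, and the second excludes only a null set. Each ratio $F_b/F_a$ with $b\neq a$ increases strictly along this segment.

Let $O$ be the open set of points near which $\mathcal G=a$ almost everywhere. Suppose the segment has a first point $z\notin O$. Then $z$ lies on a wall between $a$ and some $b\neq a$. Just before $z$ we have $F_b/F_a<z_b/z_a$, so (6) gives the value $b$ near those points. This contradicts their membership in $O$.

The whole segment therefore lies in $O$, where $U-\ln F_a$ is locally constant. Thus $U(J')=\ln(w_PJ'_a)$. Letting $J'\to J$ gives $U(F)\le U(J)=\ln(w_PF_a)$, which is (8).

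Applying (8) in both directions shows that open strata with the same value $a$ share one constant $w_a$. Let $A$ be the set of values on open strata. By (8), $\mathcal G(F)$ minimizes $w_aF_a$ over $A$ on every open stratum. Ties form a null set. □

### 5.2 Recovery of Regression Coefficients

Weighted rules retain the usual guarantee for $\beta^*$. The following is an adaptation of the arguments in [1, 2]. Define the subset convexity and smoothness constants

$$\zeta=\min_{|S|=h}\lambda_{\min}(X_SX_S^T),\qquad\kappa_j=\max_{|S|=j}\lambda_{\max}(X_SX_S^T).$$

**Proposition 5.5.** *Suppose $\zeta>0$, $m=n-k\ge h$, and $w_h\ge\dots\ge w_n=1$. Each step $\beta\mapsto\beta^+$ of Algorithm 1 satisfies*

$$\|\beta^+-\beta^*\|\le\frac{2\kappa_k+\sqrt{(w_m-1)\kappa_k\kappa_n}}{\zeta}\,\|\beta-\beta^*\|+\Big(\frac{\sqrt{w_m\kappa_k}}{\zeta}+\frac1{\sqrt\zeta}\Big)\|\varepsilon\|.$$

*Proof.* Let $S$ be the selected set, $B=S\setminus S_*$, and $\Delta=\beta^*-\beta$. There is a set $N\subseteq S_*\setminus S$ with $|N|\le k$ such that

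$$\|r_B\|^2\le\|r_N\|^2+(w_m-1)\|r_{S_*}\|^2.$$

If $|S|\le m$, take any such $N$ of size $|B|$. Otherwise take $N=S_*\setminus S$ and use $\|r_S\|^2\le w_m\|r_{S_*}\|^2$. Since $r=X^T\Delta+\varepsilon$ on $S_*$,

$$\|r_B\|\le\sqrt{\kappa_k+(w_m-1)\kappa_n}\,\|\Delta\|+\sqrt{w_m}\,\|\varepsilon\|.$$

Substitute this bound into

$$\beta^+-\beta^*=(X_SX_S^T)^{-1}\big[X_B(r_B-X_B^T\Delta)+X_{S\cap S_*}\varepsilon_{S\cap S_*}\big].\qquad\square$$

For $w_\tau=(n/\tau)^L$ with constant $L$, the first coefficient is below one when $\kappa_k/\kappa_n$ is sufficiently small in terms of $L$ and $\kappa_n/\zeta$.

### 5.3 Recovery of Uncorrupted Sets

Fix $p$, $\gamma\in(0,1/2)$, and $\theta\in(0,1]$, and let $n\to\infty$. Let $x_i\sim N(0,I_p)$ and $\varepsilon_i\sim N(0,\sigma^2)$ be independent, with $\sigma>0$.

A *$(\gamma,M)$-adversary* chooses $u$ with at most $\gamma n$ nonzero entries, each of magnitude at least $M\sigma$. It is *oblivious* if $u$ is deterministic, and *adaptive* if $u$ may depend on $(X,\varepsilon)$. A set $S$ is *$\theta$-accurate* if

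$$S\subseteq S_*\quad\text{and}\quad|S_*\setminus S|<n^{1-\theta}.$$

The case $\theta=1$ is exact recovery. With $\nu$ as in (3), define

$$\mu_*=\theta\int_{1-\gamma}^1\frac{dt}{\nu(t)}.$$

For oblivious adversaries, $\mu_*=\theta\ln\frac1{1-\gamma}$.

**Theorem 5.6.** *The following statements hold for each type of adversary.*

*(i) Let $\mu<\mu_*$, and let $\mathcal G_n$ be regular rules that terminate for almost all data. There are $(\gamma,n^\mu)$-adversaries under which, with probability tending to one, no $\theta$-accurate set is a fixed set.*

*(ii) Let $\mu>\mu_*$. Use the weights (3) with $L=2(\theta+\eta)\ln n$, where $0<\eta<\theta(\mu/\mu_*-1)$. Fix $C>0$. With probability tending to one, uniformly over $(\gamma,n^\mu)$-adversaries, Algorithm 1 terminates at a $\theta$-accurate set from every start within distance $C\sigma$ of $\beta^*$. For $C$ large enough, the least trimmed squares fit of size $h$ is such a start.*

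*Proof.* By equivariance, take $\sigma=1$ and $\beta^*=0$. Put $M=n^\mu$.

**(i)** We may assume $\mu>0$. Let $d=\lceil n^{1-\theta}\rceil$. For each integer $m\in[(1-\gamma)n,n]$, consider the adversary that sets $u_i=M$ outside a set $S_*$ of size $m$. In the oblivious case, $S_*=[m]$. In the adaptive case, $S_*$ indexes the $m-4d$ smallest and the $4d$ largest values of $|\varepsilon_i|$.

There are events $\mathcal E_m$ of probability $1-o(1)$ on which the following hold, uniformly in $m$:

- (a) $\|\varepsilon_{S_*}\|^2\le(1+o(1))\,n\nu(m/n)$, $\|\varepsilon\|^2\le2n$, and $F_h(\varepsilon)\ge nV(1/2)/2$.
- (b) At least $4d$ indices in $S_*$ have $\varepsilon_i^2\ge(2\theta-o(1))\ln n$.
- (c) Every $\theta$-accurate $S$ satisfies $\max_i|x_i^T\beta_S|=o(1)$.

To see this, note that all $\|x_i\|^2$ and $\varepsilon_i^2$ are $O(\ln n)$ with high probability. Part (a) then follows from the law of large numbers for trimmed sums. For (b), the number of $\varepsilon_i^2$ above $(2\theta-\eta')\ln n$ among any prescribed $m$ indices is binomial with mean $n^{1-\theta+\eta'/2-o(1)}\gg d$, for each small fixed $\eta'>0$.

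For (c), the set $S_*$ is independent of $X$. Hence, with high probability, $\|X_{S_*}\varepsilon_{S_*}\|\le\sqrt n\ln n$ and $X_{S_*}X_{S_*}^T\succeq(n/3)I$. Deleting fewer than $d$ samples changes this vector and this matrix by $O(d\ln n)$. Thus $\|\beta_S\|=O((n^{-1/2}+n^{-\theta})\ln n)$, which gives (c).

Let $m_k=n-2dk$ for $0\le k\le K=\lfloor\gamma n/(2d)\rfloor$. Suppose that, for every $k$, there is positive probability that $\mathcal E_{m_k}$ holds and a $\theta$-accurate fixed set exists. We derive a contradiction for large $n$, which proves (i).

Let $w$ be the weights from Theorem 5.4. The law of $(X,y)$ is absolutely continuous, because $u$ takes finitely many values. By Lemma 5.1, for each $k$ we can choose an outcome in $\mathcal E_{m_k}$ and a $\theta$-accurate fixed set at whose residual vector $r^k$ the rule agrees with $\mathcal G_w$. Its size $\tau_k\in(m_k-d,m_k]$ belongs to $A$, and

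$$w_{\tau_k}F_{\tau_k}(r^k)\le w_jF_j(r^k)\qquad(j\in A).\tag{9}$$

We have $d<\tau_k-\tau_{k+1}<3d$. By (b) and (c), the $3d$ largest retained squared residuals are at least $(2\theta-o(1))\ln n$. Using (9), the inequality $\ln x\ge1-1/x$, and then (a) and (c), we get

$$\ln\frac{w_{\tau_{k+1}}}{w_{\tau_k}}\ \ge\ \frac{F_{\tau_k}(r^k)-F_{\tau_{k+1}}(r^k)}{F_{\tau_k}(r^k)}\ \ge\ (2\theta-o(1))\ln n\cdot\frac{\tau_k-\tau_{k+1}}{n\,\nu(m_k/n)}.$$

The weights are deterministic, so these inequalities can be added although they come from different outcomes. The right sides form a Riemann sum, giving

$$w_{\tau_K}/w_{\tau_0}\ge n^{2\mu_*-o(1)}.$$

On the other hand, (9) with $k=K$ and $j=\tau_0$ gives

$$w_{\tau_K}/w_{\tau_0}\le F_n(r^K)/F_h(r^K)=O(n^{2\mu}).$$

These bounds contradict $\mu<\mu_*$.

**(ii)** Put $g_i=(x_i,\varepsilon_i)$. With probability tending to one, the following hold for all unit vectors $e\in\mathbb R^{p+1}$:

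- (d) $\sum_i\langle g_i,e\rangle^2\le2n$, $\sum_i\|g_i\|^4=O(n)$, and $\max_i\|g_i\|^2=O(\ln n)$.
- (e) Fewer than $n^{1-\theta}$ indices have $\|g_i\|^2>(2\theta+\eta)\ln n$.
- (f) $\sum_{i\in T}\langle g_i,e\rangle^2\ge nV(|T|/n)-o(n)$ for every $T\subseteq[n]$.
- (g) In the oblivious case, $\sum_{i\in S_*}\langle g_i,e\rangle^2\ge m-o(n)$.

Parts (d) and (g) are standard Gaussian estimates. Part (e) follows from Markov's inequality, since the expected count is $n^{1-\theta-\eta/2+o(1)}$. Part (f) follows by integrating quantiles in the Glivenko–Cantelli theorem for the slabs $\{g:|\langle g,e\rangle|\le t\}$.

Let $\|\beta\|\le C$ and $s^2=1+\|\beta\|^2$. The clean residuals equal $s\langle g_i,e\rangle$ for one unit vector $e$. By (d), every corrupted residual has magnitude above $M/2$ and above that of every clean residual. For $1\le j\le n-m$, therefore,

$$\frac{F_{m+j}}{F_m}-1\ge\frac{jM^2}{8ns^2},\qquad\frac{w_m}{w_{m+j}}-1\le w_m\ln\frac{w_m}{w_{m+j}}\le\frac{jLw_m}{n\,\nu(1/2)}.$$

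By (3), $w_m\le n^{2(1+\eta/\theta)\mu_*+o(1)}$, so $Lw_m=o(M^2)$. Thus size $m$ is strictly better than every larger size. The selected size $\tau$ is at most $m$, and the selected set $S$ lies in $S_*$.

If $\tau<m$, comparison with $\tau+1$ gives

$$r_{(\tau+1)}^2\ge\frac{LF_\tau}{n\,\nu(\tau/n)}.\tag{10}$$

By (f), the right side is at least a constant times $Ls^2$. By (d), it follows that $m-\tau=O(n/L)=o(n)$. We can now improve the bound on $F_\tau$ to

$$F_\tau\ge(1-o(1))\,s^2n\,\nu(\tau/n).$$

In the adaptive case this is (f). In the oblivious case it follows from (g), because by (d) and Cauchy–Schwarz any $o(n)$ samples contribute $o(n)$ to that sum.

By (10), each discarded clean sample has $\|g_i\|^2\ge(1-o(1))L>(2\theta+\eta)\ln n$. So $S$ is $\theta$-accurate by (e). Moreover, by (d) and (f),

$$\|\beta_S\|\le\|\varepsilon\|\,\lambda_{\min}(X_SX_S^T)^{-1/2}$$

is bounded by an absolute constant, which we may assume is at most $C$. By induction every selected set is $\theta$-accurate. Lemma 5.2 gives termination.

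Finally, let $\beta^0$ minimize $F_h(y-X^T\beta)$. The minimum is at most $\|\varepsilon\|^2$, and the $h$ retained samples include a clean set $T$ of size at least $(1/2-\gamma)n$. Thus $\|X_T^T\beta^0\|\le2\|\varepsilon\|$, and (f) gives $\|\beta^0\|=O(1)$. □

**Remark 5.7.** The polynomial price depends on all of the requirements together. At the starts in (ii), clean residuals are $O(\sigma\sqrt{\ln n})$, and (d) and (f) give $r_{(h)}=\Theta(\sigma)$ once the corrupted residuals exceed the clean ones. With suitable constants, each of the following rules therefore recovers $S_*$ exactly for $M=O(\sqrt{\ln n})$.

- If $m$ is known, keep $m$ samples. This rule terminates.
- If $\sigma$ is known, minimize $F_\tau+C'\sigma^2(n-\tau)\ln n$. This rule terminates by the argument of Lemma 5.2.
- If cycles are permitted, keep the residuals below $C'\sqrt{\ln n}\;r_{(h)}$. This regular rule succeeds with high probability on such data. By Theorem 5.6, for large $n$ it must cycle on some data of positive measure.

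Memory also avoids the price: freezing the initial value of $r_{(h)}$ reduces the third rule to the second. The lower bound is specific to sizes chosen from the current residuals alone.

## 6 A NUMERICAL EXAMPLE

The following instance can be checked by hand. Take $p=1$, $n=6$, and

$$X=(6,6,6,6,1,0),\qquad y=(2,4,5,-15,24,1000).$$

The fits on $[6]$ and $[5]$ equal $0$, and the fit on $[4]$ equals $-1/6$. Table 2 gives the right side of (2). At $\tau=5$ there is a tie between $\tau_o=1$ and $\tau_o=2$, and both choices lead to the same decision.

**Table 2. Feasible Sizes in the Example**

| $\beta$ | Sorted residuals | Bound at $4$ | Bound at $5$ | Bound at $6$ | Feasible sizes |
|---|---|---|---|---|---|
| $0$ | $2,4,5,15,24,1000$ | $16$ | $20$ | $24$ | $4$ |
| $-1/6$ | $3,5,6,14,24\frac16,1000$ | $24$ | $30$ or $25$ | $30$ | $4,5$ |

In the second row, $\mathcal L(5)<0.0052$ and $\mathcal L(4)>0.0076$. Both RHCT and RACT therefore produce

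$$[6]\to[4]\to[5]\to[4]\to[5]\to\cdots.$$

The deciding inequalities are strict, so the cycle persists on an open set of data.

## 7 CONCLUSION

This article classified the regular size rules for which hard thresholding terminates: up to null sets, they minimize a weighted trimmed sum of squares. Such rules can recover the coefficients geometrically. To identify the uncorrupted set they need corruptions of size $\sigma n^{\mu_*+o(1)}$, and this exponent is attained from a robust initial fit. We have not classified rules that depend on the scale of the data, nor those for which a fixed set always exists but need not be reached.

## APPENDIX

## A ADDITIONAL THEORETICAL ANALYSIS

Theorem 5.4 gives no lower bound on the probability of a cycle. For RACT, an adversary can push that probability to one.

**Theorem A.1.** *Fix $p$ and $\gamma>0$, and let $X$ and $\varepsilon$ be Gaussian as in Section 5.3. There is an adaptive adversary, with no restriction on corruption magnitudes, that with probability tending to one changes at most $\gamma n$ responses and makes iteration (1) with the RACT rule cycle.*

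*Proof.* Take $\sigma=1$ and $\beta^*=0$. All limits are in probability. For $t\in[3/4,1]$, put

$$q(t)^2=\frac{V(t-1/2)}{t-1/2},\qquad T(t)=\frac{2t\,q(t)}{H(q(t))}.$$

The function $T$ is continuous and bounded. Since $H(q)\le\sqrt{2/\pi}\,q$, we have $T(3/4)>1.8>Q(3/4)$. As $Q(1)=\infty$, the equation $Q(t)=T(t)$ has a largest solution $t_0\in(3/4,1)$. Write $T_0=T(t_0)$ and $q_0=q(t_0)$, so that $0<q_0<Q(1/2)<T_0$.

Fix a small $\delta>0$. By compactness, there is $\eta\in(0,\delta]$ such that

$$\max\{Q(t),T_0+\delta\}\ge T(t)+\eta\qquad(t_0\le t\le1).\tag{11}$$

Then fix $\delta'>0$ sufficiently small relative to $\eta$.

*The corruption.* Whenever a response has magnitude in $(T_0-\delta,T_0+\delta)$ or $(q_0-\delta',q_0+\delta')$, move that magnitude to the nearer endpoint and keep the sign. Then set $y_1=q_0$. Let $j\ne1$ minimize $\|x_j\|$, and define

$$S=\{i\ne j:|y_i|<T_0\},\qquad c=\frac{2(|S|+1)}{1+\#\{i\in S:|y_i|<q_0\}},\qquad\ell_{ij}=x_i^T(X_SX_S^T)^{-1}x_j.$$

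Then $|S|/n\to t_0$ and $c\to T_0/q_0$. The fit $\beta_S$ does not involve $y_j$. Choose $y_j$ so that $r=r^S$ satisfies $r_j=\operatorname{sign}(\ell_{1j})\,c\,r_1$. For small $\delta$, fewer than $\gamma n$ responses are changed with high probability.

Apart from the modification at $j$, the responses and the set $S$ are independent of $X$. Hence $\beta_S=O_P(n^{-1/2})$ and $|y_j|\to T_0$. The fits on $S\cup\{j\}$ and $[n]$ are then also $O_P(n^{-1/2})$. At all three fits, the residuals equal $y_i+o(1)$ uniformly in $i$.

*The selected set.* Consider any of these three residual vectors. The lower window moves a fraction $O(\delta')$ of the responses by at most $\delta'$, and the upper window lies above the median. Uniformly for $\tau\ge|S|$, therefore,

$$\sqrt{F_{\tau-h}/(\tau-h)}=q(\tau/n)+O(\delta'^2)+o(1).\tag{12}$$

The closest residual is within $O(\delta')+o(1)$ of $q(\tau/n)$, and its rank divided by $n$ is within $O(\delta')+o(1)$ of $H(q(\tau/n))$. So the right side of (2) equals $T(\tau/n)+O(\delta')+o(1)$.

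Size $|S|$ is feasible, because the residual of that rank is at most $T_0-\delta+o(1)$. By (11), every $\tau\ge|S|+2$ has $r_{(\tau)}\ge T(\tau/n)+\eta-o(1)$ and is infeasible. At $\tau=|S|+1$, (12) and the gap around $q_0$ show that sample $1$ supplies $r_{(\tau_o)}$, and its rank is the denominator of $c$. Thus RACT selects $S\cup\{j\}$ when the residual of sample $j$ has magnitude at most $c$ times that of sample $1$, and selects $S$ otherwise.

*The cycle.* By construction, the fit on $S$ selects $S\cup\{j\}$. For $r'=r^{S\cup\{j\}}$, the Sherman–Morrison formula gives $r'_i=r_i-\ell_{ij}r_j/(1+\ell_{jj})$. Hence

$$|r'_j|-c\,r'_1=\frac{c\,r_1\,(c|\ell_{1j}|-\ell_{jj})}{1+\ell_{jj}}.$$

Since $X_SX_S^T/n\to t_0I$, we have

$$nt_0\,\ell_{jj}=(1+o(1))\|x_j\|^2,\qquad nt_0\,\ell_{1j}=\|x_j\|\,(\xi+o(1)),$$

where $\xi=x_1^Tx_j/\|x_j\|$ is standard normal. Because $\|x_j\|\to0$, we get $|r'_j|>c\,r'_1$ with probability tending to one. The fit on $S\cup\{j\}$ then selects $S$. The initial fit selects one of these two sets, and the iteration alternates between them. □
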